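# Generalization to Unseen Classes: A Characterization of One-Shot Learning from Equivalence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which hypothesis classes allow a learner, trained on balanced pairs of equal and unequal labels, to recognize new classes from a single example. Learning is possible if and only if two dimensions are finite: the VC dimension along a line of pairs, and the size of the largest grid on which every permutation matrix can be realized. The VC dimension on pairs may be infinite. For classes of partitions an associated growth function determines the realizable learning rate, and every exponent between 0 and 1/2 occurs. The proofs use a Sauer–Shelah lemma for permutations with the Kővári–Sós–Turán exponent. We also exhibit learnable classes on which every algorithm returning a Euclidean representation of bounded dimension, or of fixed margin, must fail.

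## 1 Introduction

A face verification system is trained on one group of people and then applied to others, each known from a single photograph. What must be known in advance for this to be possible?

Maurer [20] formalized the problem in terms of *equivalence constraints*, which are pairs of inputs marked as having equal or unequal labels. He balanced the two kinds of pairs so that the risk remains meaningful for large alphabets, and proved a generalization bound for subspace selection. His analysis treats the distribution of pairs as arbitrary. The pairs of a single task with many labels, as in his experiments, have more structure. Equality of labels is transitive, and the two members of a negative pair are nearly independent.

Here we give a necessary and sufficient condition for learning from such pairs. There are exactly two obstructions. The first is that the class of a single point may be too hard to learn. The second is that there may be arbitrarily large sets of points which the hypotheses can match to each other in every possible way. In the absence of both, the excess risk decreases as a power of the sample size, whatever the number of labels. This includes cases where no algorithm which selects a hypothesis from the class, or a Euclidean representation of bounded dimension, can succeed.

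Earlier results are of two kinds. The first uses uniform convergence over the observed tuples. It gives sufficient conditions in terms of Rademacher complexities ([20], [3]) and sharp VC bounds when the distribution of tuples is arbitrary ([1], [4]). The second concerns product distributions, for which Livni and Mansour [18] and Coregliano and Malliaris [10] identified the VC dimension along lines as the relevant parameter. Holzman, Moran and Shlimovich [14] extend this to distributions which are uniformly absolutely continuous with respect to the product of their marginals. They also use permutation matrices to show that empirical means can fail in that setting. Balanced constraints lie outside these results, because with $K$ equally likely, disjoint classes the positive pairs have density $K$ relative to the product.

The next section describes the model and section 3 introduces the two dimensions. The main results are stated in section 4. Section 5 proves the combinatorial theorem on which they rest, sections 6 and 7 derive the algorithm, and section 8 gives the lower bounds. Examples are in section 9.

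## 2 Equivalence constraints and the balanced risk

Let $\mathcal X$ be an input space. To avoid questions of measurability, all data distributions have countable support.

A *task* consists of label probabilities $p_y$, at least two of them positive, and a distribution $\mu_y$ on $\mathcal X$ for every label $y$. A *two-view task* has a second distribution $\mu'_y$ for every label, as when passport photographs are compared with camera images. For an ordinary task $\mu'_y=\mu_y$.

To generate a constraint $(x,x',r)$, draw two independent labels $y,y'$, and then independently $x\sim\mu_y$ and $x'\sim\mu'_{y'}$. Set $r=1$ if $y=y'$ and $r=-1$ otherwise. If $\rho$ is the resulting law, the *balanced* law of [20] is
$$\bar\rho=\tfrac12\rho(\cdot\mid r=1)+\tfrac12\rho(\cdot\mid r=-1).$$
A *classifier* is a map $h:\mathcal X^2\to\{-1,0,1\}$. The value 0 means undecided and counts as an error, so the risk is
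$$R(h)=\Pr_{(x,x',r)\sim\bar\rho}\{r\,h(x,x')\le0\}.$$
A *learner* is a possibly randomized map from samples $S\sim\bar\rho^{\,m}$ to classifiers $\hat h$. With $K$ equally likely labels, the labels of a test pair are absent from $S$ with probability at least $1-4m/K$. Bounds which hold for all tasks therefore describe generalization to unseen classes.

A classifier is *total* if it is never undecided. A *partition classifier* is given by a family of disjoint subsets of $\mathcal X$, called blocks. It has the value 1 on pairs in the same block, $-1$ on pairs in different blocks, and 0 if one of the points is in no block. We consider a nonempty class $\mathcal H$ in one of two settings.

- **(P)** $\mathcal H$ consists of partition classifiers, and the tasks are ordinary.
- **(T)** $\mathcal H$ consists of arbitrary total classifiers, and the tasks have two views.

In both settings the minimax excess risk is
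$$A_m=\inf_{\text{learners}}\ \sup_{\text{tasks}}\Big(\mathbb E R(\hat h)-\inf_{h\in\mathcal H}R(h)\Big).$$
A task is *realizable* if $R(h)=0$ for some $h\in\mathcal H$. In setting (P) we write $M_m$ for the same quantity with the supremum restricted to realizable tasks, so $M_m\le A_m$.

Metric representations $\Phi$ enter both settings. Thresholding the distance, with ties decided in some way, gives a total classifier. Alternatively, given a family of representations and a margin, let $\mathcal H$ consist of all systems of blocks which some member of the family separates with that margin. The realizable tasks are then exactly those on which some representation has zero margin error.

## 3 Lines and matchings

A *line* is a set of pairs which share their first point, or which share their second point. The *line dimension* $v(\mathcal H)$ is the supremum of the sizes of subsets of a line on which $\mathcal H$ realizes all patterns of signs $\pm1$. For total classifiers this is the linear VC dimension of [14].

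Write $[n]=\{1,\dots,n\}$. Given points $x_1,\dots,x_n$ and $x'_1,\dots,x'_n$, call a permutation $\sigma$ of $[n]$ *realized* if some $h\in\mathcal H$ satisfies
$$h(x_i,x'_j)=\begin{cases}1&\text{if }j=\sigma(i),\\-1&\text{otherwise.}\end{cases}$$
Let $\Pi(n)$ be the largest number of realized permutations over all choices of points. Define the *growth function* and the *matching dimension* by
$$\beta(n)=\left(\frac{\Pi(n)}{n!}\right)^{1/n},\qquad \tau(\mathcal H)=\sup\{n:\Pi(n)=n!\},$$
with $\sup\emptyset=0$.

## 4 Generalization bounds

Throughout, $C$ denotes an absolute constant whose value may change, and $m\ge2$.

**Theorem 1.** *In both settings, $A_m\to0$ if and only if $v(\mathcal H)$ and $\tau(\mathcal H)$ are finite. In setting (P) this is also equivalent to $M_m\to0$.*

*If $v$ and $\tau$ are positive integers bounding the two dimensions, then in setting (P)*
$$M_m\le C\left(\frac{v\ln^2m}{m}\right)^{1/(\tau+2)},\qquad A_m\le C\left(\frac{v\ln^2m}{m}\right)^{1/(\tau+3)},$$
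*and in setting (T)*
$$A_m\le C\left(\frac{v^2\ln^2m}{m}\right)^{1/(\tau+4)}.$$

The line dimension appears as a factor, in the usual way, while the matching dimension appears in the exponent. For an individual class the rate is governed by the growth function.

**Theorem 2.** *In setting (P), for all $n\ge2$ and with $v=\max\{1,v(\mathcal H)\}$,*
$$\frac1{64}\left(\min\left\{\frac{\beta(n)}{100},\frac{n}{8m\ln^2n}\right\}-\frac1{n-1}\right)\le M_m\le C\left(\beta(n)+\frac{vn\ln^2m}{m}\right).$$

If $v$ is finite and $\beta(n)=n^{-\kappa+o(1)}$ with $0<\kappa<1$, the choice $n=\lceil m^{1/(1+\kappa)}\rceil$ gives
$$M_m=m^{-\kappa/(1+\kappa)+o(1)}.\tag{1}$$
All these rates occur, and they occur for classes which metric learning cannot handle.

**Theorem 3.** *For every $\kappa\in(0,1)$ there is a class of partition classifiers on a countable set which has $v\le1$ and $\tau\le2/\kappa$, satisfies (1), and has the following property. For all $m$ and $d$, every learner whose outputs have the form*
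$$\hat h(x,x')=\operatorname{sign}\big(c-\|\Phi(x)-\Phi(x')\|\big),\qquad\Phi:\mathcal X\to\mathbb R^d,$$
*has expected risk at least $1/1200$ on some realizable task.*

The map $\Phi$ is unrestricted and $d$ may grow arbitrarily with $m$. Every partition has a perfect one-dimensional representation, obtained by numbering its blocks. So the theorem also excludes every learner which returns a member of the class, a phenomenon known in multiclass learning [11].

The theorem extends to representations of diameter 1 in Hilbert space, with errors counted at any fixed margin $\gamma$ on the squared distance. A random projection to $C/\gamma^2$ dimensions preserves each such decision with probability at least $1-1/2400$, so the expected margin error is at least $1/2400$.

## 5 A Sauer–Shelah lemma for permutations

We identify a permutation with its set of cells in $[n]^2$. A *matching* is a set of cells in distinct rows and distinct columns. A family $\mathcal F$ of permutations *shatters* a grid $I\times J$, where $|I|=|J|$, if every bijection from $I$ to $J$ is contained in a member of $\mathcal F$.

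**Theorem 4.** *Let $t\ge2$. A family $\mathcal F$ of permutations of $[n]$ which shatters no $t\times t$ grid has*
$$|\mathcal F|\le\big(Cn^{1-1/t}\big)^n.$$

Since $n!\ge(n/e)^n$, a class with matching dimension at most $\tau$, where $\tau\ge1$, satisfies
$$\beta(n)\le Cn^{-1/(\tau+1)}.\tag{2}$$

The case $t=2$ is Cibulka's theorem on reverse-free sets [8]. For the perfect matchings of a fixed $K_{t,t}$-free graph, the bound follows from the theorem of Kővári, Sós and Turán [16]. In our situation the union of $\mathcal F$ may contain every cell. The problem is different from the shattering of order patterns studied in [9].

We use the method of hypergraph containers ([5], [22]) in the following form. A vertex set is *independent* if it contains no edge.

**Theorem 5** (Campos and Samotij [7, Theorem A])**.** *Let $\mathcal B$ be a $t$-uniform hypergraph on a finite set $V$, and let $0<p\le1/(8t^2)$. There are a family $\mathcal S$ of subsets of $V$, each of size at most $8t^2p|V|$, and a map $f:\mathcal S\to2^V$ with two properties.*

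1. *Every independent set $M$ satisfies $F\subseteq M\subseteq f(F)$ for some $F\in\mathcal S$.*
2. *For every $F\in\mathcal S$ there is a family $\mathcal L$ of sets of size at least 2, such that every edge contained in $f(F)$ contains a member of $\mathcal L$, and $\sum_{L\in\mathcal L}p^{|L|}\le p|f(F)|$.*

To apply it we need a well spread supply of grids in any dense set. This is a balanced supersaturation statement in the sense of Morris and Saxton [21]. The sampling procedure comes from entropy proofs of Sidorenko's inequality [23].

**Lemma 1.** *Let $0<\epsilon\le1$, $D=\epsilon n/2$ and $w=4(2/\epsilon)^t/n$, and assume $t^2w\le1/4$. If $G\subseteq[n]^2$ has at least $\epsilon n^2$ cells, there is a random $t\times t$ grid $I\times J\subseteq G$ such that every matching $L$ of size $\ell\ge2$ satisfies*
$$\Pr\{L\subseteq I\times J\}\le\frac1{|G|}\left(\frac{4t^4w}{D}\right)^{\ell-1}.$$

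*Proof.* Delete the columns with fewer than $D$ cells. The remaining set $G'$ has $|G'|\ge|G|/2\ge Dn$. Choose a column $j_1$ with probability proportional to its number of cells in $G'$. Choose rows $\mathbf i=(i_1,\dots,i_t)$ independently and uniformly among the cells of that column. Finally choose $j_2,\dots,j_t$ independently from the conditional law of $j_1$ given $\mathbf i$. Given $\mathbf i$, all $t$ columns are independent and identically distributed, and every cell $(i_a,j_b)$ is in $G$.

Prescribing the values of $\ell\ge1$ of the rows and of one of the columns defines an event of probability at most
$$D^{1-\ell}/|G'|.\tag{3}$$
Call a value of $\mathbf i$ *common* if its probability is at least $n^{-t}/4$. The other values have total probability at most $1/4$. By (3) with $\ell=t$, given a common $\mathbf i$ every column has conditional probability at most $4n^{t-1}D^{-t}=w$.

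Let $E$ be the event that $\mathbf i$ is common, the rows are distinct and the columns are distinct. Since $1/D\le w$,
$$\Pr(E^c)\le\frac14+\binom t2\left(\frac1D+w\right)\le\frac12.$$
Our grid is the sampled one, conditioned on $E$. There are at most $t^{2\ell}$ ways to assign positions to the rows and columns of $L$. For each assignment use (3) for the rows and one column, and the bound $w$ for each other column. This bounds the conditional probability by $4t^{2\ell}(w/D)^{\ell-1}/|G|$, and $4t^{2\ell}\le(4t^4)^{\ell-1}$. □

*Proof of Theorem 4.* Let $\mathcal M$ consist of all subsets of members of $\mathcal F$. Let $\mathcal B$ consist of the matchings of size $t$ which are not in $\mathcal M$. Members of $\mathcal M$ are independent in $\mathcal B$, and every $t\times t$ grid contains an edge of $\mathcal B$.

Put $K=2^{10}$. Suppose that $Kn^{-1/t}\le\epsilon\le1$ and that $V\subseteq[n]^2$ has at most $2\epsilon n^2$ cells. Take $D$ and $w$ as in Lemma 1. Since $2^{10}\le32^t$ and $t^6\le16^t$,
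$$256t^6wn=2^{10}t^6(2/\epsilon)^t\le(K/\epsilon)^t\le n.$$
Hence $t^2w\le1/4$, $D\ge1$, and $p=8t^4w/D$ is at most $1/(8t^2)$. Apply Theorem 5 to the restriction of $\mathcal B$ to $V$. Each $F\in\mathcal S$ has
$$|F|\le8t^2p|V|\le256t^6wn\le(K/\epsilon)^t.$$
Each $G=f(F)$ has fewer than $\epsilon n^2$ cells. Otherwise the random grid of Lemma 1 would always contain a matching from $\mathcal L$, and we would get
$$1\le\frac1{|G|}\sum_{L\in\mathcal L}(p/2)^{|L|-1}\le\frac1{2p|G|}\sum_{L\in\mathcal L}p^{|L|}\le\frac12.$$

We now iterate. Let $\epsilon_k=2^kKn^{-1/t}$ and $\theta=1/(\epsilon_0n)$, and define
$$W_k=\max_{|V|\le\epsilon_kn^2}\ \sum_{M\in\mathcal M,\ M\subseteq V}\theta^{|M|}.$$
Then $W_0\le(1+\theta)^{\epsilon_0n^2}\le e^n$. Let $\epsilon_k\le1$ and $|V|\le\epsilon_{k+1}n^2$. Every $M\in\mathcal M$ contained in $V$ is the disjoint union of a set $F\in\mathcal S$, of size at most $2^{-kt}n\le4^{-k}n$, and a member of $\mathcal M$ contained in $f(F)$. Since $\theta|V|\le2^{k+1}n$,
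$$\sum_{F\in\mathcal S}\theta^{|F|}\le4^{k4^{-k}n}\big(1+4^{-k}\theta\big)^{|V|}\le\exp\Big(n\big(k4^{-k}\ln4+2^{1-k}\big)\Big).$$
The right hand side therefore bounds $W_{k+1}/W_k$. The exponents sum to less than $5n$. At the first $k$ with $\epsilon_k\ge1$ we obtain $|\mathcal F|\theta^n\le W_k\le e^{6n}$, that is $|\mathcal F|\le(e^6Kn^{1-1/t})^n$. □

## 6 Envelopes

Fix $N\ge2$ and sequences $\mathbf a,\mathbf b\in\mathcal X^N$. Regard each $h\in\mathcal H$ as the matrix $h_{ij}=h(a_i,b_j)$, with sets $h^+$ and $h^-$ of positive and negative cells. A family $\mathcal G$ of subsets of $[N]^2$ is an *$\epsilon$-envelope* if for every $h\in\mathcal H$ there is a $g\in\mathcal G$ with
$$h^+\subseteq g\qquad\text{and}\qquad|g\cap h^-|\le\epsilon N^2.$$
No positive cell may be lost, because the positive constraints can concentrate on a vanishing fraction of the matrix.

**Proposition 1.** *Let $v,\tau\ge1$ bound the two dimensions.*

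1. *In setting (P), for every $n$ there is a $\beta(n)$-envelope with $\ln|\mathcal G|\le Cvn\ln^2N$. This part does not need $\tau$ to be finite.*
2. *In setting (T), for every $\epsilon\in(0,1)$ there is a $C\epsilon$-envelope with $\ln|\mathcal G|\le Cv^2\epsilon^{-(\tau+2)}\ln^2N$.*

Call a sequence of cells $(i_k,j_k)_{k\le n}$ *induced* if some $h\in\mathcal H$ has $h_{i_kj_l}=1$ for $k=l$ and $h_{i_kj_l}=-1$ for $k\ne l$. The main step is a variant of the halving argument [17], applied to induced sequences in place of hypotheses.

**Lemma 2.** *One can assign to every sequence $s$ of fewer than $n$ cells a set $G_s$ of at most $\beta(n)N^2$ cells, so that every induced sequence $(z_1,\dots,z_n)$ has $z_k\in G_{(z_1,\dots,z_{k-1})}$ for some $k$.*

*Proof.* For fixed sequences of $n$ rows and $n$ columns, at most $\Pi(n)$ of the $n!$ rearrangements of the columns give an induced sequence. By averaging, there are at most $B^n$ induced sequences, where $B=\beta(n)N^2$.

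Let $\phi(s)$ be the number of induced sequences which begin with $s$. Put $G_s=\emptyset$ if $\phi(s)=0$, and otherwise
$$G_s=\{z:\phi(s,z)\ge\phi(s)/B\}.$$
Since $\sum_z\phi(s,z)=\phi(s)$, we have $|G_s|\le B$. An induced sequence violating the conclusion would give $1=\phi(z_1,\dots,z_n)<\phi(\emptyset)/B^n\le1$. □

Undecided entries are handled by a lemma of Alon, Hanneke, Holzman and Moran [2]. We recall their proof.

**Lemma 3.** *Suppose that $\mathcal V\subseteq\{-1,0,1\}^N$ realizes all patterns of signs $\pm1$ on no set of more than $v$ coordinates. Then there is a set $\mathcal D\subseteq\{-1,1\}^N$ with $\ln|\mathcal D|\le Cv\ln^2N$ which contains a completion of every $u\in\mathcal V$, that is, a vector agreeing with $u$ wherever $u$ is nonzero.*

*Proof.* Let the weight of a class be the number of sets it shatters. The weight of $\mathcal V$ is at most $(N+1)^v$. At any coordinate, the weights of the subclasses with values $+1$ and $-1$ sum to at most the weight of the class, since a set shattered by both remains shattered when the coordinate is added.

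Go through the coordinates and guess the sign of the heavier subclass. If $u$ has the opposite sign, correct the guess and pass to the subclass containing $u$. Otherwise keep the current class. There are at most $v\log_2(N+1)$ corrections, and their positions determine the completion. □

*Proof of Proposition 1.* **Setting (P).** Fix $h$. Each cell of $h^+$ has both its points in one block. Start with the empty sequence $s$. As long as possible, append a cell of $h^+\setminus G_s$ whose block differs from the blocks of all cells in $s$. The sequence remains induced, so by Lemma 2 the process stops with fewer than $n$ cells. Every cell of $h^+$ is then in $G_s$ or in the block of a cell of $s$.

For $(i,j)\in s$, let $I$ be the positive set of a completion of column $j$, and $J$ that of a completion of row $i$, as provided by Lemma 3. Then $I\times J$ contains all cells of the block of $(i,j)$. It contains no cell $(i',j')\in h^-$. Indeed, $a_{i'}$ and $b_{j'}$ would both lie in blocks, so $h_{i'j}$ and $h_{ij'}$ would be nonzero and hence equal to 1. This would put $a_{i'}$ and $b_{j'}$ in the same block.

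Let $g$ be the union of $G_s$ and these rectangles. It contains $h^+$ and meets $h^-$ only inside $G_s$. It is determined by fewer than $n$ cells and $2n$ completions, which gives the bound on $|\mathcal G|$.

**Setting (T).** Let $n=\lceil\epsilon^{-(\tau+1)}\rceil$, $\eta=\epsilon/n$ and $k=\lceil(v+1)\ln(N+1)/\eta\rceil$. By the Sauer–Shelah lemma each row and each column has at most $(N+1)^v$ possible patterns. Fix $h$. We first approximate it from a few lines, in the spirit of [10] and [14].

Choose $k$ columns independently at random. The probability that some row has a possible pattern which agrees with $h$ on these columns, but differs from it in more than $\eta N$ places, is at most $N(N+1)^ve^{-\eta k}<1$. Fix a choice for which this does not happen, and fill each row with the first possible pattern consistent with the chosen columns. Do the same with rows and columns exchanged, and let $g_0$ be the union of the two positive sets obtained.

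The set $g_0$ is determined by the positions and patterns of $2k$ lines. It satisfies $|g_0\cap h^-|\le2\eta N^2$, and the remainder $Z=h^+\setminus g_0$ has at most $\eta N$ cells in every line.

Consider the class of total matrices with positive sets $\tilde h^+\setminus g_0$, for $\tilde h\in\mathcal H$. A grid on which this class realizes every permutation is disjoint from $g_0$, so its matching dimension is at most $\tau$. By (2), Lemma 2 applied to this class gives sets $G_s$ of size at most $C\epsilon N^2$, depending only on $g_0$ and $s$.

As long as possible, append to $s$ a cell $(i,j)\in Z\setminus G_s$ such that $(i,j')\notin Z$ and $(i',j)\notin Z$ for all $(i',j')\in s$. Again the process stops with fewer than $n$ cells. Then $Z\setminus G_s$ is covered by the rows $i$ with $(i,j')\in Z$ and the columns $j$ with $(i',j)\in Z$, as $(i',j')$ ranges over $s$. There are at most $2n\eta N$ such lines.

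Let $g$ be the union of these lines with $g_0$ and $G_s$. Then $h^+\subseteq g$ and $|g\cap h^-|\le C\epsilon N^2$. The set $g$ is determined by the positions and patterns of at most $2k+2n$ lines of $h$, so $\ln|\mathcal G|\le C(k+n)v\ln N$, as required. □

## 7 The algorithm

Let $N=m+1$. Suppose that for every $\mathbf a,\mathbf b\in\mathcal X^N$ we have fixed an $\epsilon$-envelope $\mathcal G(\mathbf a,\mathbf b)$ of size at most $e^\Lambda$. Given $\lambda>0$, a sample and a test pair, the algorithm proceeds as follows.

1. Insert the test pair into the sample at a uniformly random position $k$. Call the resulting pairs $(x_i,x'_i)_{i\le N}$.
2. Draw independent uniform permutations $\pi,\pi'$ and put $a_{\pi(i)}=x_i$ and $b_{\pi'(i)}=x'_i$. Pair $i$ occupies the cell $z_i=(\pi(i),\pi'(i))$.
3. Regard $g\in\mathcal G(\mathbf a,\mathbf b)$ as predicting 1 on its cells and $-1$ elsewhere. Let $L_j(g)$ be its number of errors on the first $j$ constraints.
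4. Draw $g$ with probability proportional to $e^{-\lambda L_{k-1}(g)}$ and return its prediction at $z_k$.

The random choices can be made once for all test pairs, so this defines a total classifier $\hat h$.

The envelope does not depend on which first point was paired with which second point. The next lemma shows that a negative constraint therefore rarely falls on one of its wrong cells.

**Lemma 4.** *Let the $N$ constraints be independent with law $\bar\rho$, for any two-view task. If $E\subseteq[N]^2$ is a function of $(\mathbf a,\mathbf b)$ with $|E|\le\epsilon N^2$, then*
$$\Pr\{r_1=-1,\ z_1\in E\}\le16\epsilon+e^{-m/32}.$$

*Proof.* Include the hidden labels in the probability space. For $j\ge2$ let $U_j$ be the event that $\{y_1,y_j\}$ and $\{y'_1,y'_j\}$ are disjoint. A negative constraint with its labels has probability proportional to $p_y\mu_y(x)\,p_{y'}\mu'_{y'}(x')$. So exchanging $(x'_1,y'_1,\pi'(1))$ with $(x'_j,y'_j,\pi'(j))$ is a measure-preserving map of $U_j$ onto itself. It does not change $(\mathbf a,\mathbf b)$. Therefore
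$$\Pr(U_j\cap\{z_1\in E\})\le\Pr\{(\pi(1),\pi'(j))\in E\}\le\frac{\epsilon N^2}{N(N-1)}\le2\epsilon.$$
The second inequality holds by symmetry, because the cells $(\pi(i),\pi'(j))$ with $i\ne j$ are distinct.

Condition on the labels $y_1\ne y'_1$. For any two distinct labels, at least one of the two ways of assigning them to $(y_j,y'_j)$ makes $U_j$ occur, and both ways are equally likely. Since $r_j=-1$ with probability $1/2$, the events $U_j$ are conditionally independent and have probability at least $1/4$. By Hoeffding's inequality at least $m/8$ of them occur, except with probability $e^{-m/32}$. Hence
$$\Pr\{r_1=-1,\ z_1\in E\}\le e^{-m/32}+\frac8m\sum_{j=2}^N\Pr(U_j\cap\{z_1\in E\}),$$
which proves the lemma. □

*Proof of the upper bounds in Theorems 1 and 2.* Let $\ell_k$ be the probability that the set drawn in step 4 errs on constraint $k$. The $N$ constraints are independent of the position $k$, so $\mathbb ER(\hat h)=N^{-1}\mathbb E\sum_k\ell_k$. The bound of Freund and Schapire [13] for exponential weights states that, for every $g$ in the envelope,
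$$\sum_{k=1}^N\ell_k\le\frac{\lambda L_N(g)+\Lambda}{1-e^{-\lambda}}\le(1+\lambda)\left(L_N(g)+\frac\Lambda\lambda\right).$$

As in the covering argument of [15], we compare with one fixed $h\in\mathcal H$. Choose the set $g$ enveloping $h$ as a function of $(\mathbf a,\mathbf b)$. It errs on constraint $i$ only if $h$ does, or if $r_i=-1$ and $z_i\in g\cap h^-$. Lemma 4 gives
$$\mathbb ER(\hat h)\le(1+\lambda)\left(R(h)+16\epsilon+\frac{32}m+\frac{\Lambda}{\lambda m}\right).\tag{4}$$
With $\lambda=1$, $R(h)=0$ and the first part of Proposition 1, this is the upper bound of Theorem 2.

For each bound in Theorem 1, let $\delta$ be its right hand side without the factor $C$. We may assume $\delta<1$. In setting (P) take $n=\lceil\delta^{-(\tau+1)}\rceil$ and use (2). In setting (T) use the second part of Proposition 1 with parameter $\delta$. In all cases we have a $C\delta$-envelope. For the bound on $M_m$ we have $\Lambda\le C\delta m$ and take $\lambda=1$ in (4). For the bounds on $A_m$ we have $\Lambda\le C\delta^2m$ and take $\lambda=\delta$. □

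The proof of Lemma 4 uses nothing about the law of the positive pairs. It also applies when the negative pairs have any product law, with $U_j=\{r_1=r_j=-1\}$. The upper bounds therefore hold for contrastive learning with arbitrary positives and independent negatives.

## 8 Lower bounds

We will use the following count. If the cells of $[k]^2$ carry nonnegative weights $\omega_{ij}$ with total at most $\Omega$, then
$$\sum_\sigma\prod_i\omega_{i\sigma(i)}\le\prod_i\sum_j\omega_{ij}\le(\Omega/k)^k.\tag{5}$$

*Proof of the lower bound in Theorem 2.* Write $\beta=\beta(n)$ and $k=n-1$, and let $w$ be the minimum in the statement. We may assume $w>1/k$. Then $k>100$ and $\beta\ge2^{-k}$.

Take points with $\Pi(n)$ realized permutations. Keep the permutations with the most frequent value of $\sigma(n)$, and delete that row and column. After renumbering we have a family $\mathcal F$ of permutations of $[k]$ with
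$$|\mathcal F|\ge\beta^{k+1}k!\ge\left(\frac{\beta k}{2e}\right)^k.$$
Let $x_0$ be the point of the deleted row.

For $\sigma\in\mathcal F$ define a task as follows. Label 0 has probability $p_0$ and produces $x_0$. Label $i\in[k]$ has probability $(1-p_0)/k$ and produces $x_i$ or $x'_{\sigma(i)}$ with equal probability. The partition realizing $\sigma$ puts these $k+1$ labels in different blocks, so the task is realizable.

As $p_0$ ranges over $[0,1/2]$, the probability $\alpha$ that a positive constraint has a nonzero label ranges over $[1/n,1]$. Choose $p_0$ so that $\alpha=w\ln(1/w)$, and note that $\alpha\le w\ln n$.

Let $\sigma$ be uniform on $\mathcal F$. In bounding the mutual information $I(\sigma;S)$ we may treat the $2k+1$ points as distinct symbols. Form a reference law from $\bar\rho$ as follows: whenever both labels are nonzero, keep $r$ and replace the pair by a uniform one among all $(2k)^2$ pairs. This law does not depend on $\sigma$. The relative entropy of $\bar\rho$ with respect to it is at most
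$$\frac12\left(\alpha\ln k+\ln\frac k{k-1}\right)\le\alpha\ln n.$$
Hence $I(\sigma;S)\le mw\ln^2n\le k/4$.

Let $T=\{(i,j):\hat h(x_i,x'_j)=1\}$. Say that $T$ *fits* $\sigma$ if $|T|\le wk^2$ and $|\sigma\setminus T|\le k/\ln(1/w)$. Apply (5) with weight 1 on $T$ and weight $w$ elsewhere. A fitted permutation has weight at least $e^{-k}$, so a fixed $T$ fits at most $(2ewk)^k$ permutations. This is a fraction at most $(4e^2w/\beta)^k\le e^{-k}$ of $\mathcal F$. By Fano's inequality,
$$\Pr\{T\text{ fits }\sigma\}\le\frac{I(\sigma;S)+\ln2}{k}\le\frac12.$$

The positive constraint on $(x_i,x'_{\sigma(i)})$ has probability at least $\alpha/(8k)$. The negative constraint on any other $(x_i,x'_j)$ has probability at least $1/(32k^2)$. So if $T$ does not fit $\sigma$, the risk is at least $\min\{w/8,\ (w-1/k)/32\}$. Averaging over $\sigma$ gives the result. □

*Proof of necessity in Theorem 1.* We show in each case that the minimax risk is bounded below independently of $m$.

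**Infinite matching dimension.** In setting (P) we have $\beta(n)=1$ for arbitrarily large $n$, and Theorem 2 gives $M_m\ge1/6400$.

In setting (T), take points on which all permutations of $[n]$ are realized and a uniform $\sigma$. Use $n$ equally likely labels, with $\mu_i$ concentrated at $x_i$ and $\mu'_i$ at $x'_{\sigma(i)}$. The task is realizable. With probability tending to 1 as $n\to\infty$, no two of the $m+1$ training and test constraints share a label. Given this event and all the signs, the first points and the second points are independent uniform sequences of distinct points. Their law does not depend on the sign of the test constraint. Hence $A_m\ge1/2$.

**Infinite line dimension.** By symmetry we may suppose that pairs $(x_0,x_i)$, $i\in[k]$, are shattered, with $k$ large and even. For $B\subseteq[k]$ let $h_B$ be positive on the pairs indexed by $B$ and negative on the others.

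There are at most $(2(k+1)^2)^m$ samples on these points. Once the learner's randomness is fixed, it has at most this many outputs. A Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ sets. So for all but $o(2^k/k)$ of the sets $B$, every output disagrees with $h_B$ on more than $k/4$ of the pairs.

In setting (P), for $B\ne[k]$, give $x_0$ mass $1/2$ and each $x_i$ mass $1/(2k)$, and label the points by their blocks under $h_B$. Since $\bar\rho\ge\rho/2$, each pair $(x_0,x_i)$ has probability at least $1/(8k)$. Averaging over $B$ and letting $k\to\infty$ gives $M_m\ge1/32$.

In setting (T), use the sets with $|B|=k/2$, of which there are at least $2^k/(k+1)$. Concentrate every $\mu_y$ at $x_0$. Give one label probability $p_0$, with $\mu'_y$ uniform on $\{x_i:i\in B\}$. Divide the remaining probability equally among $L$ labels, with $\mu'_y$ uniform on $\{x_i:i\in[k]\setminus B\}$. For small $p_0$ and then large $L$, the law $\bar\rho$ is within total variation distance $1/16$ of the uniform law on the $k$ pairs labelled by $h_B$. Then $R(h_B)\le1/16$, while more than $k/4$ disagreements cost at least $3/16$. Hence $A_m\ge1/8$. □

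## 9 Examples

We begin with two geometric classes. Both have infinite VC dimension on pairs, because any number of well separated pairs can be joined or split independently.

**Boxes.** Let the blocks be any disjoint axis-parallel boxes in $\mathbb R^d$. This includes the leaves of decision trees of unlimited size. Here $v\le2d$.

Take two lists of $2^d+1$ points and compare their medians in the first coordinate. Keep the lower half of the list with the smaller median and the upper half of the other, including the medians. Repeating this in every coordinate leaves two points in each list, and the bounding boxes of all pairs from different lists have a common point. No permutation matching these four points among themselves is realized. So $\tau\le2^d$, and the class is learnable.

**Convex blocks.** Let the blocks be disjoint convex polygons in the plane with a bounded number of sides. Then $v$ is finite. Every continuous map of $K_{3,3}$ into the plane makes two vertex-disjoint edges meet (see [19]), so $\tau\le2$ and the class is learnable.

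In $\mathbb R^3$, segments with distinct endpoints in general position are disjoint. So even the class whose blocks are segments has $\tau=\infty$ and is not learnable, although $v\le2$.

**Matchings of a graph.** Let the blocks of a hypothesis be the edges of a matching in one of a fixed collection of disjoint graphs. Then $v\le1$. If the graphs are $K_{t,t}$-free with $t\ge2$, then $\tau\le t-1$. Indeed, a pair $(x,x)$ is never negative, so every cell of a grid realizing all permutations must be an edge.

A $D$-regular bipartite graph with $n$ vertices on each side has at least $(D/n)^nn!$ perfect matchings [12], which gives $\beta(n)\ge D/n$. Projective planes and Brown's graphs [6] provide $K_{t,t}$-free examples with $D$ of order $n^{1-1/t}$ for $t=2,3$. So Theorem 4 is sharp up to $C$ for these $t$, and by Theorem 2 the exponent $1/(\tau+2)$ in Theorem 1 is optimal for $\tau=1,2$. For larger $\tau$, Theorem 3 with $\kappa=2/\tau$ shows that it is optimal within a factor of 2.

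*Proof of Theorem 3.* Let $t=\lfloor2/\kappa\rfloor+1$. Call a bipartite graph $G\subseteq[N]^2$ *admissible* if it contains no full $t\times t$ grid and, for every $n\le N$, has at most $(9/\kappa)n^{2-\kappa}$ cells in every $n\times n$ grid. Let $\mathcal X$ be the disjoint union of the vertex sets of all admissible graphs. Let $\mathcal H$ consist of the matchings of each single graph. Then $v\le1$ and $\tau\le2/\kappa$.

**A random admissible graph.** Let $N\to\infty$ and $q=N^{-\kappa}$. Let $G_0$ contain each cell independently with probability $q$. Let $\sigma$ be an independent uniform permutation, and put $G=G_0\cup\sigma$. For fixed $\sigma_*\subseteq G_*$,
$$\Pr\{\sigma=\sigma_*,\ G=G_*\}=\frac{\Pr\{G_0=G_*\}}{q^NN!}.\tag{6}$$

The expected number of full $t\times t$ grids containing $j$ cells of $\sigma$ is $O(N^{2t-j}q^{t^2-j})=o(1)$. With $K=8/\kappa$, the probability that $G_0$ has more than $Kn^{2-\kappa}$ cells in some $n\times n$ grid is at most
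$$\sum_{n=1}^N\left(\frac{eN}n\right)^{2n}\left(\frac eK\Big(\frac nN\Big)^\kappa\right)^{Kn}\le\sum_{n=1}^N\left(\frac n{eN}\right)^{6n}=o(1).$$
The permutation adds at most $n$ cells to such a grid. So $G$ is admissible with probability $1-o(1)$.

**The rate.** By (6), the probability that $G$ has fewer than $q^NN!/2$ perfect matchings is at most $1/2$. Hence $\beta(N)\ge N^{-\kappa}/2$ for large $N$.

Conversely, if a permutation of $[n]$ is realized, then the $x_i$ are distinct, the $x'_j$ are distinct, and all lie in one admissible graph. At most $n+(18/\kappa)n^{2-\kappa}$ of the pairs $(x_i,x'_j)$ are equal or adjacent. So (5) gives $\beta(n)=O(n^{-\kappa})$, and (1) follows.

**Metric learners.** Fix $m$ and $d$. For admissible $G$ with sides $(x_i)$ and $(x'_j)$, use the task which is uniform on the vertices and has the edges of $\sigma$ as its classes.

The accepted set $T=\{(i,j):\hat h(x_i,x'_j)=1\}$ is determined by the signs of $N^2$ quadratic polynomials in $2Nd+1$ variables. We can make these signs nonzero by perturbing the threshold. By Warren's theorem [24], $T$ belongs to a family $\mathcal T$, depending only on $N$ and $d$, with $\ln|\mathcal T|=O(dN\ln N)$.

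Put $w=1/144$. Call $G$ *typical* if it is admissible, $|G|\le2qN^2$, and $|G\cap T|\le2wqN^2$ for all $T\in\mathcal T$ with $|T|\le wN^2$. Since $qN^2$ grows faster than $N\ln N$, Chernoff's bound and a union bound show that $G$ is typical with probability $1-o(1)$.

Say that $T$ *fits* $\sigma$ if $|T|\le wN^2$ and $|\sigma\setminus T|\le N/2$. For typical $G$ apply (5) with weight 1 on $G\cap T$, weight $w$ on $G\setminus T$ and weight 0 elsewhere. It shows that a fixed $T\in\mathcal T$ fits at most $(4\sqrt w\,qN)^N$ perfect matchings of $G$.

Given $G$ and its own randomness, the learner has at most $(8N^2)^m$ possible outputs. By (6), the probability that $G$ is typical and the output fits $\sigma$ is at most
$$(8N^2)^m\,\frac{(4\sqrt w\,qN)^N}{q^NN!}\le(8N^2)^m(e/3)^N=o(1).$$

Each pair $(x_i,x'_{\sigma(i)})$ has probability $1/(8N)$ under $\bar\rho$, and every other pair $(x_i,x'_j)$ has probability at least $1/(8N^2)$. An output which does not fit therefore has risk at least $(w-1/N)/8$. The average risk over admissible $G$ is at least $1/1152-o(1)$, which exceeds $1/1200$ for large $N$. □

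Two questions remain open here. The exact worst-case exponent for $\tau\ge3$ is tied to the Zarankiewicz problem for $K_{\tau+1,\tau+1}$. Also, our algorithm enumerates an envelope and is not computationally efficient, and it would be interesting to know for which classes the same guarantees can be obtained in polynomial time.

## References

1. N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, G. Yaroslavtsev. Optimal sample complexity of contrastive learning. *ICLR*, 2024.
2. N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
3. S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
4. D. Arvanitakis, V. Chatziafratis, Y. Luo, K. Makarychev. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834, 2026.
5. J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *Journal of the AMS* 28, 2015.
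6. W. G. Brown. On graphs that do not contain a Thomsen graph. *Canadian Mathematical Bulletin* 9, 1966.
7. M. Campos, W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.
8. J. Cibulka. Maximum size of reverse-free sets of permutations. *SIAM Journal on Discrete Mathematics* 27: 232–239, 2013.
9. J. Cibulka, J. Kynčl. Tight bounds on the maximum size of a set of permutations with bounded VC-dimension. *Journal of Combinatorial Theory A* 119, 2012.
10. L. N. Coregliano, M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.
11. A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
12. G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Advances in Mathematics* 42, 1981.
13. Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55, 1997.
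14. R. Holzman, S. Moran, A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.
15. M. Hopkins, D. M. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
16. T. Kővári, V. T. Sós, P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum* 3, 1954.
17. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
18. R. Livni, Y. Mansour. Graph-based discriminators: sample complexity and expressiveness. *NeurIPS*, 2019.
19. J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
20. A. Maurer. Generalization bounds for subspace selection and hyperbolic PCA. In *Subspace, Latent Structure and Feature Selection*. Springer, 2006.
21. R. Morris, D. Saxton. The number of $C_{2\ell}$-free graphs. *Advances in Mathematics* 298, 2016.
22. D. Saxton, A. Thomason. Hypergraph containers. *Inventiones Mathematicae* 201, 2015.
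23. B. Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738, 2014.
24. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133, 1968.
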